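# The Martingale Kernel Two-Sample Test at Small Significance Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The martingale MMD (mMMD) test of Chatterjee and Ramdas replaces permutations by a Gaussian threshold, apparently at some cost in power. Permutations are most expensive when the level is small, so we ask what becomes of this trade-off as the level tends to zero. It reverses. We first prove that the null tail of the mMMD statistic is at most $70z^5e^{-z^2/2}$ for every kernel, distribution and sample size. This follows from a new self-normalized inequality for Rademacher chaos. We then find the exact local efficiency of the test at level $n^{-a}$. It overtakes the permutation MMD test once $a$ passes an explicit threshold. At superpolynomially small levels it is at least as efficient in every direction, and the gain can be arbitrarily large. Shrinking the witness function extends this dominance to every level that vanishes subexponentially.

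## 1 Introduction

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent observations in a space $\mathcal X$, and consider testing
$$H_0:P=Q\quad\text{against}\quad H_1:P\ne Q.$$
The kernel test of Gretton et al. (2012) rejects when an estimate of the Maximum Mean Discrepancy (MMD) is large. It is usually calibrated by permutation. Chatterjee and Ramdas (2025) showed that reweighting the rows of the kernel matrix gives a self-normalized martingale $\eta_n$ with a standard normal null limit. In their experiments the resulting mMMD test is much faster than the permutation test and somewhat less powerful.

A Monte Carlo permutation test needs about $1/\alpha$ resamples before it can reject at level $\alpha$. A Gaussian threshold is therefore most useful when $\alpha$ is tiny, as it is after a correction for many comparisons. The existing theory does not reach this regime: for a fixed kernel, it bounds the error of the normal approximation by a multiple of $(\log n)^{-1/5}$. This leads to our question.

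> Can a very small mMMD p-value be trusted, and how does it compare with the permutation p-value that it replaces?

### 1.1 Overview of the Results

Under the null, Corollary 3.2 shows that the nominal p-value $p_n=1-\Phi(\eta_n)$ satisfies
$$\mathbb P(p_n\le\alpha)\le C\alpha\log^3(1/\alpha),\qquad 0<\alpha\le 0.1,$$
with a universal constant $C$. No moment condition is needed, and the bandwidth may be chosen by the median heuristic. As $\alpha\to0$, raising the Gaussian threshold by a factor $1+o(1)$ thus makes the test valid in finite samples.

Under local alternatives, Theorem 4.2 finds the value of $n\,\mathrm{MMD}^2/\log(1/\alpha)$ at which power jumps from zero to one. Let $\lambda$ be the largest eigenvalue of the null covariance operator and $\sigma^2$ the sum of its squared eigenvalues. Let $\rho\le\lambda$ be the variance in the direction of the alternative. At level $\alpha=n^{-a}$ the critical values are as follows, with smaller being better.

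| Test | Critical signal |
|---|---|
| Permutation MMD | $2\lambda$ |
| mMMD | $\rho+\sqrt{\rho^2+2\sigma^2/a}$ |
| mMMD with a shrunken witness (Section 5.1) | $2\rho$ |

The value $2\rho$ cannot be improved by any test along an eigenfunction of the kernel (Proposition 4.4). The permutation MMD test attains it only for the largest eigenvalue.

### 1.2 Related Works

The martingale construction has been carried over to independence testing by Laumann et al. (2026) and to confidence sequences by Li et al. (2026). The latter describe its cost as a logarithmic inflation of the variance. Cross U-statistics (Shekhar et al., 2022; Kim and Ramdas, 2024) obtain a Gaussian limit by sample splitting. Witnesses learned from past data also underlie the sequential tests of Shekhar and Ramdas (2024).

For independent symmetric summands, a self-normalized sum has tail at most $e^{-z^2/2}$ (see Efron, 1969). The martingale inequalities of de la Peña et al. (2004) need an external scale, such as a regularizer in the denominator. The closest scale-free result is due to Chen et al. (2026). For random signs $\varepsilon_i$, predictable $\ell_i$ and $\eta=\sum\varepsilon_i\ell_i/(\sum\ell_i^2)^{1/2}$, they prove $\mathbb Ee^{c\eta^2}=O(n)$ for $c\le1/4$. They also show that $\mathbb E\eta^2$ can be of order $\log n$. We show that the dependence on $n$ disappears, for every $c<1/2$, when the $\ell_i$ are linear in the past signs.

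Our power comparison is an intermediate efficiency in the sense of Kallenberg (1983). It is classical that the largest eigenvalue governs quadratic tests at small levels (Gregory, 1980), and we claim no novelty for the value $2\lambda$. Small-level optimality is known for data-driven smooth tests (Inglot and Ledwina, 1996) and for likelihood-based two-sample tests (see Ramdas, 2026). Spectral regularization (Hagrass et al., 2024) improves the MMD by changing its kernel. The improvement found here keeps the kernel and estimates no eigenvalues.

## 2 Weighted Martingale MMD Statistics

### 2.1 Preliminaries

Let $\mathsf K$ be a measurable positive definite kernel whose reproducing kernel Hilbert space is separable. Put
$$\xi_i=\mathsf K(X_i,\cdot)-\mathsf K(Y_i,\cdot),\qquad S_i=\xi_1+\dots+\xi_i,\qquad S_0=0.$$
For deterministic weights $w_i>0$ define
$$\hat f_i=w_iS_{i-1},\qquad D_i=\langle\hat f_i,\xi_i\rangle,\qquad M_n=\sum_{i=1}^nD_i,\qquad V_n=\sum_{i=1}^nD_i^2,\qquad \eta_n^w=\frac{M_n}{\sqrt{V_n}},$$
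with $0/0=0$. The choice $w_i=1/i$ gives the mMMD statistic $\eta_n$.

The quadratic-time MMD statistic is $U_n=\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$. Its exact permutation p-value $p_n^{\rm perm}$ is the fraction of the $(2n)!$ orderings of the pooled sample that give a statistic at least as large as the observed one.

### 2.2 The role of the weights $1/i$

Take $w_i=1/(m+i)$ with $m\ge0$. We have $2D_i=w_i(\|S_i\|^2-\|S_{i-1}\|^2-\|\xi_i\|^2)$ and $w_{i-1}-w_i\ge w_i^2$. Summation by parts gives
$$2M_n\ \ge\ \frac{\|S_n\|^2}{m+n}+A_n-\sum_{i=1}^nw_i\|\xi_i\|^2,\qquad A_n:=\sum_{i=1}^n\|\hat f_i\|^2.\tag{2.1}$$
This is a form of the follow-the-leader regret bound for squared loss. See Rakhlin and Sridharan (2017) for the use of regret bounds in martingale inequalities.

Inequality (2.1) gives a heuristic for our power results. Take $m=0$. The last sum is logarithmic in $n$, and $V_n$ should be at most about $\lambda A_n$. The AM–GM inequality then suggests that $\eta_n^2$ is at least about $\|S_n\|^2/(n\lambda)$. At small levels, the latter quantity is approximately $-2\log p_n^{\rm perm}$. The proof of Theorem 5.1 makes this argument rigorous for suitable $m$.

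## 3 Null Tails of the mMMD Test Statistic

We begin with an inequality for quadratic forms in independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$.

**Theorem 3.1.** *Let $(b_{ij})_{1\le j<i\le n}$ be any real array, and put $\ell_i=\sum_{j<i}b_{ij}\varepsilon_j$. For all $z\ge1$,*
$$\mathbb P\left(\frac{\sum_i\varepsilon_i\ell_i}{\sqrt{\sum_i\ell_i^2}}\ge z\right)\le70\,z^5e^{-z^2/2}.\tag{3.1}$$

The difficulty is that the denominator may range over arbitrarily many orders of magnitude. We show that, outside an event of probability $2p$, it is either zero or confined to $O(\log^2(1/p))$ dyadic scales. These scales need not be adjacent. The proof is in Appendix A.

A *swap* exchanges $X_i$ and $Y_i$ for all $i$ in a fixed set of indices.

**Corollary 3.2.** *Suppose that the law of the data is invariant under swaps, as it is under $H_0$. Let the kernel be any measurable function of the data that swaps leave unchanged. Then, for all $n$, all weights and all $z\ge1$,*
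$$\mathbb P(\eta_n^w\ge z)\le70z^5e^{-z^2/2}.$$
*Consequently $\mathbb P(1-\Phi(\eta_n^w)\le\alpha)\le C\alpha\log^3(1/\alpha)$ for $\alpha\le0.1$, with $C$ universal.*

Let $z_\alpha^*$ be the least $z\ge3$ with $70z^5e^{-z^2/2}\le\alpha$. Rejecting when $\eta_n^w>z_\alpha^*$ gives a test of level $\alpha$ in finite samples. Moreover,
$$z_\alpha^*\sim z_{1-\alpha}\sim\sqrt{2\log(1/\alpha)}\qquad(\alpha\to0),$$
where $z_{1-\alpha}$ is the normal quantile.

The next result marks two limits of Theorem 3.1.

**Proposition 3.3.**

(a) *For some $c>0$ and all large $z$, the supremum of the left side of (3.1) over $n$ and the array is at least $cz^{-1/2}e^{-z^2/2}$.*

(b) *For every $n\ge3$ there are two arrays with the following property. For every $\varepsilon$, its projection onto the span of the two corresponding vectors $(\ell_i)_{i\le n}$ has squared norm at least $n-2$.*

By (a), the exponent in (3.1) is sharp, and the right side cannot be replaced by a constant multiple of $1-\Phi(z)$. The squared norm in (b) is the two-kernel statistic mmMMD of Chatterjee and Ramdas (2025), viewed as a function of random swaps. Thus swap invariance alone gives that statistic no such bound. This agrees with the impossibility result of Chen et al. (2026) for general vector martingales.

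## 4 Power of the mMMD Test at Small Levels

We now let the distributions $P_n,Q_n$ and the level $\alpha_n$ depend on $n$. Write
$$\mu_n=\mathbb E\xi_1,\qquad\delta_n=\|\mu_n\|=\mathrm{MMD}[P_n,Q_n,\mathsf K],\qquad t_n=\log(1/\alpha_n).$$

**Assumption 4.1.**

(i) The kernel is fixed and $\mathsf K(x,x)\le1$. Both $P_n$ and $Q_n$ converge in total variation to a law $P$. The operator $\Sigma=\mathbb E_{P\times P}[\xi_1\otimes\xi_1]$ is nonzero. Also $\delta_n>0$ and $\langle\mu_n,\Sigma\mu_n\rangle/\delta_n^2\to\rho$.

(ii) We have $t_n\to\infty$, $t_n=o(n)$ and $t_n/\log n\to a\in[0,\infty]$.

Put $\lambda=\|\Sigma\|_{\rm op}$ and $\sigma^2=\operatorname{tr}\Sigma^2$, so that $0\le\rho\le\lambda\le\sigma$.

We say that a test has *critical signal* $s^*$ if the following holds whenever $n\delta_n^2/t_n\to s\in(0,\infty)$: its power tends to one if $s>s^*$ and to zero if $s<s^*$. Multiplying $n$ by a constant leaves $a$ unchanged, so a ratio of critical signals is a limiting ratio of required sample sizes.

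From now on, $z_n$ is any threshold with $z_n\sim\sqrt{2t_n}$. This includes both the original threshold $z_{1-\alpha_n}$ and the valid threshold $z^*_{\alpha_n}$.

**Theorem 4.2.** *Under Assumption 4.1, the permutation test $\mathbf 1\{p_n^{\rm perm}\le\alpha_n\}$ has critical signal $2\lambda$. The mMMD test $\mathbf 1\{\eta_n>z_n\}$ has critical signal*
$$\rho+\sqrt{\rho^2+2\sigma^2/a},$$
*read as $\infty$ when $a=0$ and as $2\rho$ when $a=\infty$.*

**Corollary 4.3.**

(a) *The mMMD test has the strictly smaller critical signal if and only if $\rho<\lambda$ and*
$$a>a^*:=\frac{\sigma^2}{2\lambda(\lambda-\rho)}.$$

(b) *Suppose that Assumption 4.1(i) holds, $\rho>0$ and $n\delta_n^2/\log n\to\infty$. Then*
$$\frac{\log(1-\Phi(\eta_n))}{\log p_n^{\rm perm}}\longrightarrow\frac\lambda\rho\ge1\quad\text{in probability}.$$

Since $a^*\ge1/2$, the permutation test is the better one whenever $a<1/2$. This agrees with the published experiments at conventional levels. When the evidence is strong, however, the mMMD p-value is the permutation p-value raised to the power $\lambda/\rho+o_{\mathbb P}(1)$.

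The limiting value $2\rho$ is optimal along every eigendirection.

**Proposition 4.4.** *Let $e$ be a unit eigenvector of $\Sigma$ with eigenvalue $\rho>0$, and put $\psi(x)=e(x)-\mathbb E_Pe(X)$. Let*
$$dP_n=(1+\theta_n\psi)\,dP,\qquad dQ_n=(1-\theta_n\psi)\,dP,\qquad\theta_n\to0.$$
*Then $\mu_n=\theta_n\rho e$. If $t_n\to\infty$ and $n\delta_n^2/t_n\to s<2\rho$, no sequence of tests of level $\alpha_n$ has power tending to one.*

**Remark 4.5 (The energy kernel).** Let $P$ be uniform on $[0,1]$ and $\mathsf K(x,y)=\frac12(|x|+|y|-|x-y|)$. The eigenvalues of $\Sigma$ are $2/(\pi k)^2$, twice those of the Brownian bridge, and $\psi$ is proportional to $\cos(\pi kx)$. In the $k$th direction, for $k\ge2$,
$$\frac\lambda\rho=k^2,\qquad a^*=\frac{\pi^4}{180}\cdot\frac{k^2}{k^2-1}.$$
The case $k=2$ is a change in spread. There the mMMD test takes the lead near level $n^{-0.72}$, and at superpolynomially small levels it needs a quarter of the observations.

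## 5 Extensions

### 5.1 Shrinking the witness function

The term $\sigma^2/a$ in Theorem 4.2 comes from the early, noisy witnesses, and shrinking them removes it. Let $\tilde\eta_n$ be the statistic with weights $w_i=1/(m_n+i)$, where
$$m_n=\sqrt{nt_n}+n/t_n.$$
This choice depends only on $n$ and the level, and leaves the computational cost unchanged. Corollary 3.2 applies to $\tilde\eta_n$.

**Theorem 5.1.** *Adopt Assumption 4.1, with any $a\in[0,\infty]$.*

(a) *The test $\mathbf 1\{\tilde\eta_n>z_n\}$ has critical signal $2\rho$.*

(b) *For all fixed $\epsilon>0$ and $k>0$,*
$$\mathbb P\big(p_n^{\rm perm}\le\alpha_n^{1+\epsilon}\ \text{ and }\ \tilde\eta_n\le z_n\big)=O(\alpha_n^k).$$

Part (b) compares the two tests on the same data. Outside an event rarer than every power of the level, the martingale test rejects whenever the permutation test rejects at a slightly stricter level. The dominance therefore extends to type II errors as small as any fixed power of $\alpha_n$.

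### 5.2 The generalized mMMD statistics

Chatterjee and Ramdas (2025) also consider the weights $w_i=i^{-\gamma}$.

**Proposition 5.2.** *Adopt Assumption 4.1, and let $w_i=i^{-\gamma}$ with $0\le\gamma<1$. The test $\mathbf 1\{\eta_n^w>z_n\}$ has critical signal*
$$2\rho\left(1+\frac{(1-\gamma)^2}{3-2\gamma}\right).$$

Each of these tests loses to the permutation test when $\rho=\lambda$. At superpolynomially small levels, $\gamma=1$ is thus the only member of the family that never loses.

**Remark 5.3.** The cross-MMD test with equal halves has critical signal $4\rho$. Indeed, both of its half-sample mean differences equal $\mu_n+o_{\mathbb P}(\delta_n)$, and its two empirical covariance operators sum to $\Sigma+o_{\mathbb P}(1)$. Its numerator is therefore $(1+o_{\mathbb P}(1))\delta_n^2$, and its variance estimate is $2(\rho+o_{\mathbb P}(1))\delta_n^2/n$. For $\rho>0$, the test of Theorem 5.1 needs half as many observations.

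## 6 Conclusion and Future Work

Small mMMD p-values are valid up to a polylogarithmic factor, with no assumption on the kernel or the common distribution. At sufficiently small levels, the test is also at least as efficient locally as the permutation MMD test.

The power results are first-order limits for a fixed bounded kernel, and we have not measured how quickly they take effect. The threshold $z_\alpha^*$ is conservative at practical levels. The optimal prefactor in (3.1) lies between $z^{-1/2}$ and $z^5$ in order, and remains to be determined.

# Supplementary Materials

## A Proofs of Results from Section 3

### A.1 Proof of Theorem 3.1

Call $\lfloor\log_2x\rfloor$ the *scale* of $x>0$. The main step is the following lemma, which is proved in Section A.2.

**Lemma A.1.** *Let $b_1,\dots,b_n$ lie in a Hilbert space, and let $R=\|\sum_j\varepsilon_jb_j\|$. Let $0<p\le1/4$ and $h=\log_2(1/p)$. There is a deterministic set $J\subset\mathbb Z$ with $|J|\le51h^2$ such that*
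$$\mathbb P\big(R>0,\ \lfloor\log_2R\rfloor\notin J\big)\le2p.$$

The right side of (3.1) exceeds one for $1\le z\le2$, so assume $z\ge2$. Write $M=\sum\varepsilon_i\ell_i$ and $V=\sum\ell_i^2$. The $\ell_i$ are predictable and $\cosh x\le e^{x^2/2}$. Hence $\mathbb Ee^{\theta M-\theta^2V/2}\le1$ for every $\theta$.

Fix $u>0$ and take $\theta=z/u$. If $M\ge z\sqrt V$ and $x:=\sqrt V/u\in[1,1+1/z]$, then
$$\theta M-\frac{\theta^2V}2\ge z^2\Big(x-\frac{x^2}2\Big)=\frac{z^2}2-\frac{z^2(x-1)^2}2\ge\frac{z^2-1}2.$$
By Markov's inequality, this event has probability at most $\sqrt e\,e^{-z^2/2}$. Each dyadic interval is covered by $\lceil z\rceil\le3z/2$ intervals of the form $[u,(1+1/z)u]$.

Now $\sqrt V=\|\sum_j\varepsilon_jb_j\|$, where $b_j=(b_{ij}\mathbf 1\{i>j\})_{i\le n}\in\mathbb R^n$. Apply Lemma A.1 with $p=e^{-z^2/2}$. The probability in (3.1) is at most
$$\left(2+51\Big(\frac{z^2}{2\log2}\Big)^2\cdot\frac{3z}2\sqrt e\right)e^{-z^2/2}\le70z^5e^{-z^2/2}.\qquad\blacksquare$$

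### A.2 Proof of Lemma A.1

Step 2 below adapts the dissociated sets of inverse Littlewood–Offord theory (Tao and Vu, 2009). Step 3 is a vector version of a counting lemma of Goemans, reported by Radzik (1992).

If $\mathbb P(R>0)<p$, take $J=\emptyset$. Otherwise let $r$ be the least positive value of $R$ for which $\mathbb P(0<R\le r)\ge p$. Then
$$\mathbb P(0<R<r)<p,\qquad\mathbb P(R\le r)\ge p.\tag{A.1}$$

**Step 1: large and small vectors.** Let $\mathcal B=\{j:\|b_j\|>r\}$. Condition on the signs outside $\mathcal B$ and apply Lemma C.1. This gives $p\le(1+|\mathcal B|)^{-1/2}$, so $|\mathcal B|\le p^{-2}$.

Split the remaining indices greedily into $g\ge0$ groups, each with $\sum\|b_j\|^2\in[4r^2,5r^2]$, and a remainder with $\sum\|b_j\|^2<4r^2$. The signed sum $Y$ over a group satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\|Y\|>r)\ge3/16$. Hence the number $G$ of groups with $\|Y\|>r$ stochastically dominates $\mathrm{Bin}(g,3/16)$.

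Multiplying each group sum by a new independent sign does not change the law of $R$. Apply Lemma C.1 to the new signs, conditionally on the old ones. Using $\mathbb E(1+\mathrm{Bin}(g,q))^{-1}\le1/((g+1)q)$, we obtain
$$p^2\le\big(\mathbb E(1+G)^{-1/2}\big)^2\le\mathbb E\frac1{1+G}\le\frac{16}{3(g+1)}.$$
Therefore $\sum_{j\notin\mathcal B}\|b_j\|^2\le5r^2(g+1)\le27r^2/p^2$. By Markov's inequality,
$$\mathbb P\Big(\Big\|\sum_{j\notin\mathcal B}\varepsilon_jb_j\Big\|>\frac{6r}{p^2}\Big)\le p.\tag{A.2}$$

**Step 2: few generators.** Call $I\subseteq\mathcal B$ *separated* if $\|\sum_{j\in I}c_jb_j\|>r$ for every nonzero $c\in\{-1,0,1\}^I$. Fix a maximal separated set $I$.

Distinct sign patterns on $I$ give sums more than $2r$ apart. Given the other signs, at most one pattern can therefore yield $R\le r$. By (A.1), $p\le2^{-|I|}$, that is, $|I|\le h$.

By maximality, every $b_j$ with $j\in\mathcal B$ is within $r$ of a $\{-1,0,1\}$-combination of $(b_l)_{l\in I}$. So $\sum_{j\in\mathcal B}\varepsilon_jb_j$ is always within $r/p^2$ of the set
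$$\Gamma=\Big\{\sum_{l\in I}m_lb_l:\ m_l\in\mathbb Z,\ |m_l|\le p^{-2}\Big\}.$$
Outside the event in (A.2), there is thus an $x\in\Gamma$ with
$$\big|R-\|x\|\big|\le7r/p^2.\tag{A.3}$$

**Step 3: counting scales.** Suppose that the nonzero norms in $\Gamma$ occupy $q_0\ge1$ scales. Taking every second one gives $x_1,\dots,x_q\in\Gamma$ with $q\ge q_0/2$ and $\|x_{i+1}\|>2\|x_i\|>0$.

Each of these norms exceeds the sum of its predecessors, so the $2^q$ subset sums of the $x_i$ are distinct. Every subset sum is an integer combination of $(b_l)_{l\in I}$ with coefficients at most $q4^h$ in absolute value. Therefore
$$2^q\le(3q\,4^h)^h.$$
Since $\log_2(3q)\le2\sqrt q$, we get $q\le2h^2+2h\sqrt q$. It follows that $q\le8h^2$ and $q_0\le16h^2$.

Let $J$ consist of the scales that meet $[r,14r/p^2]$, together with all integers within one of the scale of a nonzero norm in $\Gamma$. As $h\ge2$,
$$|J|\le(2h+6)+48h^2\le51h^2.$$
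If $R>14r/p^2$ and (A.3) holds, then $R/2<\|x\|<3R/2$, so the scale of $R$ lies in $J$. A positive $R$ can therefore miss $J$ only if $R<r$ or the event in (A.2) occurs. These events have total probability at most $2p$. $\blacksquare$

### A.3 Proof of Corollary 3.2

Draw signs independently of the data, and exchange $X_i$ with $Y_i$ when $\varepsilon_i=-1$. This preserves the kernel and the law of the data. It replaces $\langle\xi_i,\xi_j\rangle$ by $\varepsilon_i\varepsilon_j\langle\xi_i,\xi_j\rangle$. Condition on the original data and apply Theorem 3.1 with $b_{ij}=w_i\langle\xi_i,\xi_j\rangle$.

For the second claim take $z=z_{1-\alpha}\ge1$. The normal tail bounds give $e^{-z^2/2}\le Cz\alpha$ and $z^2\le2\log(1/\alpha)$. $\blacksquare$

### A.4 Proof of Proposition 3.3

(a) Let $n=2k+1$, $I_1=\{2,\dots,k+1\}$ and $I_2=\{k+2,\dots,n\}$. Set
$$\ell_i=\varepsilon_1\quad(i\in I_1),\qquad\ell_i=3\varepsilon_1-\frac{2\sqrt2}{z\sqrt k}\sum_{j\in I_1}\varepsilon_j\quad(i\in I_2).$$
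As $k\to\infty$, the ratio in (3.1) converges in law to
$$\zeta=\frac{g_1+yg_2}{\sqrt{1+y^2}},\qquad y=3-\frac{2\sqrt2\,g_1}z,$$
where $g_1,g_2$ are independent standard normal variables.

Write $(g_1,g_2)=zr(\cos\phi,\sin\phi)$. Then $\zeta=zr\cos\Delta$, where $\Delta=\phi-\arctan(3-2\sqrt2\,r\cos\phi)$. Both $\Delta$ and $\partial_\phi\Delta$ vanish at $(r,\phi)=(1,\pi/4)$. Near that point, therefore, $\Delta=O(|r-1|+|\phi-\pi/4|^2)$.

Consider the region $z^{-2}\le r-1\le2z^{-2}$, $|\phi-\pi/4|\le c'z^{-1/2}$. For small $c'$ and large $z$ we have $\Delta^2\le z^{-2}$ there, and hence
$$\zeta\ge z(1+z^{-2})(1-z^{-2}/2)>z.$$
The region has probability of order $z^{-1/2}e^{-z^2/2}$. The portmanteau theorem completes the proof.

(b) For $i\ge2$ and a constant $\tau>1$, put
$$\ell_i=\tau^i\varepsilon_1,\qquad\ell_i'=\tau^i\sum_{j<i}\tau^{-j}\varepsilon_j.$$
Let $u=\varepsilon_1\sum_{j\le n}\tau^{-j}\varepsilon_j$. Then $|u\ell_i-\ell_i'-\varepsilon_i|\le1/(\tau-1)$ for all $i\ge2$. The squared distance from $\varepsilon$ to the span is thus at most $1+n/(\tau-1)^2$, which is at most $2$ for large $\tau$. $\blacksquare$

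## B Proofs of Results from Sections 4 and 5

Put $N=n\delta_n^2$, $B_n=\|S_n\|^2/n$ and $C_n=\mathbb E[\xi_1\otimes\xi_1]$. Under Assumption 4.1 we have $\|\xi_i\|\le2$ and $\delta_n\to0$. Also $C_n\to\Sigma$ in Hilbert–Schmidt norm. We use two lemmas, whose proofs are postponed to Sections B.4 and B.5.

**Lemma B.1.** *Let $0<w_i\le1/i$, possibly depending on $n$. Put $c_i=(i-1)w_i$ and $L=\sum_{i\le n}(i-1)w_i^2$. If $N\to\infty$, then*
$$M_n=\delta_n^2\sum_ic_i+O_{\mathbb P}\big(\sqrt{N+L}\big),\qquad V_n=\rho\,\delta_n^2\sum_ic_i^2+\sigma^2L+o_{\mathbb P}(N+L).$$

**Lemma B.2.** *For each $\epsilon\in(0,1)$ there is a $c>0$ such that, for large $n$, both of the following implications hold with probability at least $1-e^{-cn}$:*
$$B_n\ge2(1+\epsilon)\lambda t_n\ \Longrightarrow\ p_n^{\rm perm}\le\alpha_n\ \Longrightarrow\ B_n\ge2(1-\epsilon)\lambda t_n.$$

### B.1 Proofs of Theorem 4.2, Theorem 5.1(a) and Proposition 5.2

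Let $N/t_n\to s$. Since $\mathbb E\|S_n-n\mu_n\|^2\le4n$, we have $B_n/t_n\to s$ in probability. Lemma B.2 then gives the critical signal $2\lambda$ for the permutation test.

Consider weights as in Lemma B.1 for which
$$\frac1n\sum_ic_i\to\beta_1>0,\qquad\frac1n\sum_ic_i^2\to\beta_2,\qquad\frac L{t_n}\to l<\infty.$$
Then $M_n/t_n\to\beta_1s$ and $V_n/t_n\to\beta_2\rho s+\sigma^2l$ in probability. The test rejects exactly when $M_n>z_n\sqrt{V_n}$. Its power therefore tends to one or to zero according as
$$\beta_1^2s^2-2\beta_2\rho s-2\sigma^2l\tag{B.1}$$
is positive or negative.

*Weights $1/i$.* Here $\beta_1=\beta_2=1$ and $L=\log n+O(1)$. If $a>0$, then $l=1/a$, and the larger root of (B.1) is the value in Theorem 4.2. If $a=0$, Lemma B.1 gives $V_n/L\to\sigma^2$ in probability. Hence $\eta_n=O_{\mathbb P}(t_n/\sqrt L+1)=o_{\mathbb P}(\sqrt{t_n})$, and the power tends to zero.

*Weights $1/(m_n+i)$.* We have $m_n=o(n)$, so $\beta_1=\beta_2=1$. Also $L\le\log(1+n/m_n)\le\log(1+t_n)$, so $l=0$. The larger root is $2\rho$.

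*Weights $i^{-\gamma}$.* By scale invariance we may use $w_i=n^{\gamma-1}i^{-\gamma}\le1/i$. Then $\beta_1=1/(2-\gamma)$, $\beta_2=1/(3-2\gamma)$ and $L=O(1)$. The larger root is $2\rho(2-\gamma)^2/(3-2\gamma)$, which is the stated value. $\blacksquare$

### B.2 Proofs of Corollary 4.3 and Proposition 4.4

For Corollary 4.3(a), substitute $s=2\lambda$, $\beta_1=\beta_2=1$ and $l=1/a$ in (B.1). The result is positive exactly under the stated condition.

For part (b), apply Theorem 4.2 with $t_n=N/s$ and $z_n=z_{1-\alpha_n}$, for each fixed $s>0$. These levels satisfy Assumption 4.1(ii) with $a=\infty$. It follows that, in probability,
$$-\frac{\log p_n^{\rm perm}}N\to\frac1{2\lambda},\qquad-\frac{\log(1-\Phi(\eta_n))}N\to\frac1{2\rho}.$$

For Proposition 4.4, note that $\Sigma$ is twice the covariance operator of $\mathsf K(X,\cdot)$ under $P$. Hence $\mathbb E_P\psi^2=\rho/2$ and $\mu_n=\theta_n\Sigma e=\theta_n\rho e$. Since $\psi$ is bounded, the Kullback–Leibler divergence of the sample law from $P^{2n}$ is
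$$(1+o(1))\,\frac{n\theta_n^2\rho}2=(1+o(1))\,\frac N{2\rho}.$$
If a test has level $\alpha_n$ and power $\pi_n$, the data processing inequality bounds this divergence below by $\pi_nt_n-\log2$. Thus $\limsup\pi_n\le s/(2\rho)<1$. $\blacksquare$

### B.3 Proof of Theorem 5.1(b)

Write $m=m_n$ and $t=t_n$, and note that $m/t\to\infty$. Fix $\kappa\in(0,1)$ and put $\lambda'=(1+\kappa)^2\lambda$. We first show that
$$\mathbb P\big(V_n>\lambda'(A_n+\kappa t)\big)=O(e^{-kt}).\tag{B.2}$$

For a constant $r>0$ let $D_i'=D_i\mathbf 1\{\|\hat f_i\|\le r\}$. Then $D_i'^2\le4r^2$ and, for large $n$,
$$\mathbb E[D_i'^2\mid\xi_1,\dots,\xi_{i-1}]\le\langle\hat f_i,C_n\hat f_i\rangle\le(1+\kappa)\lambda\|\hat f_i\|^2.$$
Put $\theta=\kappa/(4r^2)$. Since $e^x\le1+(1+\kappa)x$ on $[0,\kappa]$, iterated conditioning gives
$$\mathbb E\exp\Big(\theta\sum_iD_i'^2-\theta\lambda'A_n\Big)\le1.$$
Hence $\sum_iD_i'^2>\lambda'(A_n+\kappa t)$ with probability at most $\exp(-\lambda'\kappa^2t/(4r^2))$. Fix $r$ so small that this is at most $e^{-kt}$.

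It remains to remove the truncation. For large $n$ and all $i$,
$$\mathbb E\|\hat f_i\|\le\delta_n+\frac{2\sqrt i}{m+i}\le\delta_n+m^{-1/2}\le\frac r2.$$
Changing one $\xi_j$ changes $\|\hat f_i\|$ by at most $4/(m+i)$. McDiarmid's inequality gives $\mathbb P(\|\hat f_i\|>r)\le e^{-r^2(m+i)/32}$. The sum over $i$ is $O(e^{-r^2m/32})=O(e^{-kt})$, which proves (B.2).

Now apply Lemma B.2 at level $\alpha_n^{1+\epsilon}$. Outside an event of probability $e^{-cn}=O(e^{-kt})$, the inequality $p_n^{\rm perm}\le\alpha_n^{1+\epsilon}$ implies $B_n\ge2(1+\epsilon/2)\lambda t$. We have $m=o(n)$ and $\sum_iw_i\|\xi_i\|^2\le4\log(1+t)$. So for large $n$, (2.1) yields
$$2M_n\ge\big(2(1+\epsilon/3)\lambda-\kappa\big)t+(A_n+\kappa t).$$
For small $\kappa$ both summands are positive. Then $M_n>0$, and hence $V_n>0$. Outside the event in (B.2), the AM–GM inequality gives
$$\tilde\eta_n^2\ge\frac{2(1+\epsilon/3)\lambda-\kappa}{(1+\kappa)^2\lambda}\,t.$$
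Choose $\kappa$ so that the fraction exceeds $2$. Then $\tilde\eta_n>z_n$ for large $n$. $\blacksquare$

### B.4 Proof of Lemma B.1

Let $x_1,\dots,x_n$ be i.i.d. Hilbert-valued vectors with $\|x_i\|\le4$ and mean $\bar x$, and let $0\le v_i\le1/i$. Then
$$\operatorname{Var}\Big(\sum_{j<i}v_i\langle x_i,x_j\rangle\Big)=O\Big(n\|\bar x\|^2+\sum_i(i-1)v_i^2\Big).\tag{B.3}$$
To see this, expand around $\bar x$. The resulting linear and quadratic terms are uncorrelated. The quadratic terms contribute the second summand. The coefficient of $\langle\bar x,x_j-\bar x\rangle$ is $(j-1)v_j+\sum_{i>j}v_i\le1+\log(n/j)$, and the squares of these bounds sum to at most $5n$.

We have $\mathbb EM_n=\delta_n^2\sum_ic_i$. So (B.3) with $x_i=\xi_i$ and $v_i=w_i$ proves the claim for $M_n$.

Let $W=\sum_i\langle\hat f_i,C_n\hat f_i\rangle$ be the compensator of $V_n$. Its mean is
$$\mathbb EW=\langle\mu_n,C_n\mu_n\rangle\sum_ic_i^2+\operatorname{tr}\big(C_n(C_n-\mu_n\otimes\mu_n)\big)L=\rho\,\delta_n^2\sum_ic_i^2+\sigma^2L+o(N+L).$$
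Since $|D_i|\le4$, orthogonality of martingale differences gives
$$\mathbb E(V_n-W)^2\le\sum_i\mathbb ED_i^4\le16\,\mathbb EW=O(N+L).$$

Finally, take $x_j=C_n^{1/2}\xi_j$ and $v_j=\sum_{j<i\le n}w_i^2\le1/j$. Then
$$W=\sum_jv_j\|x_j\|^2+2\sum_{j<i}v_i\langle x_i,x_j\rangle,\qquad\sum_jjv_j^2\le\sum_jv_j=L.$$
The first sum in $W$ has independent terms and variance $O(L)$. By (B.3), the second has variance $O(N+L)$. Hence $V_n=\mathbb EW+O_{\mathbb P}(\sqrt{N+L})$. $\blacksquare$

### B.5 Proof of Lemma B.2

A superscript $\pi$ marks a quantity computed after reordering the pooled sample by $\pi$. Let $\mathbb P_\pi$ denote probability over a uniform $\pi$, given the data. For every ordering, $B_n-4\le(n-1)U_n\le B_n$. Hence
$$\mathbb P_\pi(B_n^\pi\ge B_n+4)\le p_n^{\rm perm}\le\mathbb P_\pi(B_n^\pi\ge B_n-4).\tag{B.4}$$

Put $\kappa=\epsilon/3$ and $C^\pi=n^{-1}\sum_i\xi_i^\pi\otimes\xi_i^\pi$. Call $\pi$ *good* if $\|C^\pi-\Sigma\|_{\rm HS}\le\kappa\lambda$.

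For fixed $\pi$, the operators $\xi_i^\pi\otimes\xi_i^\pi$ are independent and have norm at most $4$. Their means converge to $\Sigma$ uniformly in $i$ and $\pi$. Thus $\mathbb E\|C^\pi-\Sigma\|_{\rm HS}\to0$ uniformly in $\pi$. By McDiarmid's inequality, there is a $c>0$ such that, for large $n$, each $\pi$ fails to be good with probability at most $e^{-2cn}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-cn}$ the data satisfy
$$\mathbb P_\pi(\pi\text{ is not good})\le e^{-cn}.$$
Fix such data.

Following $\pi$ by independent swaps within the pairs leaves it uniform. So $B_n^\pi$ has the law of $\|Z\|^2$, where $Z=n^{-1/2}\sum_i\varepsilon_i\xi_i^\pi$.

*Upper bound.* Fix a good $\pi$ and let $\theta=1/((1+2\kappa)\lambda)$. Let $g$ be a standard Gaussian vector in the span of the $\xi_i^\pi$. Then
$$\mathbb E_\varepsilon e^{\theta\|Z\|^2/2}=\mathbb E_g\mathbb E_\varepsilon e^{\sqrt\theta\langle g,Z\rangle}\le\det(I-\theta C^\pi)^{-1/2}\le\exp\frac{\theta\operatorname{tr}C^\pi}{2(1-\theta\|C^\pi\|_{\rm op})}\le e^{2/(\kappa\lambda)}.$$
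Consequently,
$$\mathbb P_\pi(B_n^\pi\ge x)\le e^{-cn}+\exp\Big(\frac2{\kappa\lambda}-\frac x{2(1+2\kappa)\lambda}\Big).$$
At $x=2(1+\epsilon)\lambda t_n-4$, this is at most $e^{-t_n}$ for large $n$. With (B.4), this gives the first implication.

*Lower bound.* Let $e$ be a unit eigenvector of $\Sigma$ for $\lambda$. For good $\pi$, the variable $\langle e,Z\rangle$ is a sum of independent centered terms bounded by $2/\sqrt n$. Its variance lies in $[(1-\kappa)\lambda,(1+\kappa)\lambda]$.

Take $x=2(1-\epsilon)\lambda t_n+4$, which diverges and is $o(n)$. For large $n$, Lemma C.2 gives
$$\mathbb P_\pi(B_n^\pi\ge x)\ge(1-e^{-cn})\exp\Big(-\frac{(1+\kappa)x}{2(1-\kappa)\lambda}\Big)>e^{-t_n}.$$
With (B.4), this gives the second implication. $\blacksquare$

## C Technical Results

We quote two classical inequalities.

**Lemma C.1** (Kleitman, 1970). *Let $x_1,\dots,x_k$ be vectors of norm greater than $r$ in a Hilbert space. For every vector $y$,*
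$$\mathbb P\Big(\Big\|y+\sum_j\varepsilon_jx_j\Big\|\le r\Big)\le2^{-k}\binom k{\lfloor k/2\rfloor}\le(k+1)^{-1/2}.$$

**Lemma C.2** (Kolmogorov; see Ledoux and Talagrand, 1991, Lemma 8.1). *For every $\kappa>0$ there are $C_\kappa,c_\kappa>0$ with the following property. Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le b$ and total variance $v>0$. If $y\ge C_\kappa\sqrt v$ and $yb\le c_\kappa v$, then*
$$\mathbb P\Big(\sum_iZ_i>y\Big)\ge\exp\Big(-\frac{(1+\kappa)y^2}{2v}\Big).$$
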